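# Minimax Rates of Wavelet Variance Estimators in Semiparametric Regression Models with Arbitrarily Many Covariates Under NA Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the variance function $h$ in the model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n.$$
The errors are negatively associated (NA) with bounded fourth moments, $\beta\in\mathbb R^d$ is unrestricted, and $g$ and $h$ are Hölder functions of orders $\alpha$ and $\gamma$. The covariates are i.i.d. and independent of the errors, with arbitrary law and dimension. Let $M$ be the residual projection of the regression on the covariates and a constant, and put $m=\sum_iM_{ii}$, $N=\sum_iM_{ii}^2$. For quasi-uniform points $u_i=t_i$, and conditionally on the unordered covariates, the minimax mean integrated squared error has the order
$$\min\Big\{1,\ N^{-\frac{2\gamma}{2\gamma+1}}+m^{-\frac{8\alpha\gamma}{4\alpha\gamma+2\alpha+\gamma}}+n^{-\frac{4\alpha}{2\alpha+1}}\Big\}.$$
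For independent errors the last term becomes $n^{-4\alpha}$. Thus $h$ has a uniformly consistent estimator exactly when $N\to\infty$. For nondegenerate Gaussian covariates this means $(n-d)/\sqrt n\to\infty$. An explicit wavelet estimator attains the rate. A modification keeps the rate in probability when the covariates have a trend that satisfies an approximation condition.

**Keywords** Semiparametric regression model, Variance function, Many covariates, Negatively associated random error, Wavelet estimate, Minimax rate

**2020 MR Subject Classification** 62G08, 62G20, 62C20

## 1 Introduction

This paper concerns the heteroscedastic semiparametric regression model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n.\tag{1.1}$$
The vector $\beta\in\mathbb R^d$ and the functions $g,h$ on $[0,1]$ are unknown, the points $t_i,u_i$ are nonrandom, and $Ee_i=0$, $Ee_i^2=1$. As in Hu and Wu [1], the covariates have the form
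$$X_i=f(t_i)+\eta_i,\tag{1.2}$$
where $f$ is an unknown $\mathbb R^d$-valued trend and the $\eta_i$ are i.i.d. and independent of the errors.

**Definition 1.1** (see [2]) A finite family of random variables is negatively associated (NA) if any two coordinatewise nondecreasing functions of disjoint subfamilies have nonpositive covariance, whenever this covariance exists.

Hu and Wu [1] estimate $h$ by wavelet smoothing of squared residuals. Under NA errors they give the common strong rate $n^{-1/3}\log n$ for their estimators of $\beta$, $g$ and $h$. For nonrandom covariates, see Baek and Liang [3] and Hu et al. [4]. The model in [1] is formulated for $d\le n$, but the analysis keeps $d$ fixed. We ask how well $h$ can be estimated for general $d$, including the range in which the fit absorbs almost all degrees of freedom.

Minimax rates are known when there are no covariates and the errors are independent. Let $g$ and $h$ have smoothness $\alpha$ and $\gamma$. Hall and Carroll [5] obtained the squared error rate $n^{-2\gamma/(2\gamma+1)}+n^{-4\alpha/(2\alpha+1)}$. Wang, Brown, Cai and Levine [6] showed that on a regular grid the optimal second term is $n^{-4\alpha}$. Shen, Gao, Witten and Han [7] showed that for random design points it is $n^{-8\alpha\gamma/(4\alpha\gamma+2\alpha+\gamma)}$. Recent results for a constant variance and multivariate design points are in [8–9].

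A separate literature treats linear models with many covariates. Kolar and Sharpnack [10] estimate the variance under sparsity, and Li and Yao [11] test for heteroscedasticity with Gaussian designs. The classical unbiased estimator of the individual variances inverts the Hadamard square of the residual projection (see [12–13]). Cattaneo, Jansson and Newey [14] use it for inference when the leverages stay below $1/2$, and leave-out methods [15–16] relax that restriction. Dobriban and Su [17] prove that the Hadamard square is generically invertible exactly when $(n-d)(n-d+1)\ge2n$, and they give error bounds for $d/n<1/2$. Chen [18] studies the related identification problem. We know of no minimax rate for a nonparametric variance function in the presence of an unrestricted slope whose dimension is comparable to $n$, even for independent Gaussian errors.

For constant $f$ we determine this rate, for every law and every dimension of the covariates. No moments of $\eta_i$, no bound on the leverages and no decay of the error covariances are assumed. The covariates enter through only two observable numbers: the residual degrees of freedom $m$, and the sum $N$ of the squared diagonal entries of the residual projection. The rates of [5], [6] and [7] all occur as special cases of the formula. The main tool is Lemma 4.6, which recovers quadratic forms of the unobserved errors from the residuals using only the exchangeability of the covariates.

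Section 2 constructs the estimators. Section 3 states the results, including an extension to nonconstant $f$. Section 4 contains the proofs.

## 2 Wavelet Estimators

We write $|\cdot|$ for the Euclidean (Frobenius) norm. For an array $H$ with $k$ indices in $\{1,\dots,n\}$, put $\|H\|^2=n^{-k}|H|^2$. For vectors, let
$$\langle x,x'\rangle=n^{-1}x^{\mathrm T}x',\qquad \bar x=\langle x,\mathbf 1\rangle,\qquad x^\circ=x-\bar x\mathbf 1,\qquad D_x=\operatorname{diag}(x).$$
Products and squares of vectors are coordinatewise, and $P\circ P$ is the entrywise square of a matrix $P$. The norm of $L^2[0,1]$ is $\|\cdot\|_2$. A function also denotes the vector of its values at the relevant design points. We put $Y=(y_i)$ and $\varepsilon=(\sigma_ie_i)$, and let $X,\eta,F$ be the matrices with rows $X_i^{\mathrm T},\eta_i^{\mathrm T},f(t_i)^{\mathrm T}$.

Let $M$ be the orthogonal projection onto the orthogonal complement of $\mathbf 1$ and the columns of $\eta$. Set
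$$m=\sum_{i=1}^nM_{ii},\qquad N=\sum_{i=1}^nM_{ii}^2,\qquad\text{so that}\qquad \frac{m^2}n\le N\le m,\qquad m\ge n-d-1.\tag{2.1}$$

Suppose first that $f$ is constant. Then $M$ is observed, and so is the residual vector $r=MY=M(g+\varepsilon)$. If $g=0$ and the errors are uncorrelated, then, given the unordered covariates,
$$Er_i^2=\frac Nn\,h(u_i)+\frac{m-N}{n(n-1)}\sum_{j\ne i}h(u_j).$$
So a smoother of $r_i^2$, even after multiplication by $n/m$, is centred near $(N/m)h+(1-N/m)\bar h$. The level of $h$ and its shape need different normalizations. The correction for $g$ needs a third.

Fix an integer $\nu\ge1$. For a power of two $J$, let $V_J$ consist of the functions that are polynomials of degree less than $\nu$ on each of the $J$ dyadic cells of $[0,1]$. These nested spaces are the multiresolution analysis of Alpert's multiwavelets [19]. Let $\Pi_J$ be the projection onto $\{(p(t_i))_i:p\in V_J\}$, and put $P=P_J=I-\Pi_J$. Define the pseudo-observations
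$$v=\frac nN\,(r^2)^\circ+\frac nm\,\overline{r^2}\,\mathbf 1+\frac{n^2}{m^2}\Big\{(P\circ P)^{-1}(Pr)^2-r^2\Big\}.\tag{2.2}$$
The last term applies the Hadamard correction of [12–13] to the local projection $P$. The matrix $M\circ M$, which may be singular, is never inverted. With a second power of two $K$, the estimators are
$$\widehat h_n=\arg\min_{p\in V_K}\sum_i(v_i-p(u_i))^2,\qquad \widehat g_n=\arg\min_{p\in V_J}\sum_i\Big(\frac nm\,r_i-p(t_i)\Big)^2.\tag{2.3}$$

For a nonconstant trend, choose a power of two $q\le J$. Let $M^*$ be the residual projection of the regression on the columns of $X$ and on $V_q$, and define $m^*,N^*$ from $M^*$ as in (2.1). The estimator $\widehat h_n^*$ is given by (2.2)–(2.3) with $(M^*Y,m^*,N^*)$ in place of $(r,m,N)$.

Let $\Lambda^s(L)$ be the Hölder ball of order $s>0$: the derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last of them has Hölder constant at most $L$ for the exponent $s-\lceil s\rceil+1$. We fix $\alpha,\gamma>0$ and $L\ge3$, and use four conditions.

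(A$_1$) $\beta\in\mathbb R^d$ is arbitrary, $g$ differs by a constant from a member of $\Lambda^\alpha(L)$, and $h\in\Lambda^\gamma(L)$ with $h\ge1/L$.

(A$_2$) The errors are NA and independent of $\eta$, with $Ee_i=0$, $Ee_i^2=1$ and $Ee_i^4\le L$.

(A$_3$) $t_1\le L/n$, $1-t_n\le L/n$ and $1/(Ln)\le t_{i+1}-t_i\le L/n$. The increasing rearrangement of $\{u_i\}$ satisfies the same inequalities.

(A$_4$) $\nu\ge\max(\alpha,\gamma)$ and $J,K\le c_0n$, where $c_0$ is the constant of Lemma 4.2.

## 3 Statements of the Results

Let $\Xi$ be any $n\times d$ matrix. Under the *design $\Xi$*, the matrix $\eta$ consists of the rows of $\Xi$ in uniformly random order. Every i.i.d. sample, and more generally every exchangeable sample, has such a law conditionally on its unordered rows. The numbers $m$ and $N$ depend only on $\Xi$.

For constant $f$, define
$$R_{\rm NA}(\Xi)=\inf_{\widehat h}\ \sup E\|\widehat h-h\|_2^2 .$$
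The infimum is over all estimators based on $(X,Y)$. The supremum is over all $\beta,g,h$ and error laws that satisfy (A$_1$)–(A$_2$). Define $R_{\rm I}(\Xi)$ in the same way for independent errors. With the convention $1/0=\infty$, put
$$\rho_{\rm NA}=N^{-\frac{2\gamma}{2\gamma+1}}+m^{-\frac{8\alpha\gamma}{4\alpha\gamma+2\alpha+\gamma}}+n^{-\frac{4\alpha}{2\alpha+1}},\qquad
\rho_{\rm I}=N^{-\frac{2\gamma}{2\gamma+1}}+m^{-\frac{8\alpha\gamma}{4\alpha\gamma+2\alpha+\gamma}}+n^{-4\alpha}.\tag{3.1}$$
For a target rate $\rho\le1$, the resolutions $J$ and $K$ are the largest powers of two with
$$J\le\min(\rho^{-1/(4\alpha)},c_0n),\qquad K\le\min(\rho^{-1/(2\gamma)},c_0n).\tag{3.2}$$

Throughout, (A$_3$)–(A$_4$) are in force and $n\ge n_0$. The constants $n_0,c,C$, and those implicit in $\asymp$, depend only on $\alpha,\gamma,L,\nu$. In particular they do not depend on $d$ or $\Xi$.

**Theorem 3.1** *Let $f$ be constant, let $d$ and $\Xi$ be arbitrary, and let $(R,\rho)$ stand for $(R_{\rm NA},\rho_{\rm NA})$ or $(R_{\rm I},\rho_{\rm I})$.*

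(I) *$R(\Xi)\le C\min(1,\rho)$. If $\rho\le1$, the estimator $\widehat h_n$ with the resolutions (3.2) attains this bound.*

(II) *If $u_i=t_i$ for all $i$, or if $\alpha\ge\gamma/(4\gamma+2)$, then $R(\Xi)\ge c\min(1,\rho)$. In all other cases the same lower bound holds with the middle term of (3.1) omitted.*

**Corollary 3.1** *Let $f$ be constant.*

(I) *Along any sequence of designs, $R_{\rm NA}(\Xi_n)\to0$ if and only if $N\to\infty$. The same holds for $R_{\rm I}$. The condition $(n-d)/\sqrt n\to\infty$ is always sufficient.*

(II) *If the $\eta_i$ are i.i.d. normal with nonsingular covariance and $d\le n$, then the unconditional minimax risk under NA errors has the order*
$$\min\Big\{1,\ \Big(\frac n{(n-d)^2}\Big)^{\frac{2\gamma}{2\gamma+1}}+n^{-\frac{4\alpha}{2\alpha+1}}\Big\}.$$
*For independent errors, the last term is replaced by $n^{-4\alpha}$.*

**Theorem 3.2** *Let $f$ be constant and let $d$ and $\Xi$ be arbitrary. For NA errors and for independent errors, the minimax mean integrated squared error for $g-n^{-1}\sum_ig(t_i)$ has the order $\min(1,m^{-2\alpha/(2\alpha+1)})$. For $m\ge1$ it is attained by $\widehat g_n$ with $J\asymp m^{1/(2\alpha+1)}$.*

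For a general trend, let $\tau_q\in[0,\infty]$ be the infimum of the numbers $\tau$ such that $|P_qFb|\le\tau|P_q\eta b|$ for all $b\in\mathbb R^d$.

**Theorem 3.3** *Let the $\eta_i$ be i.i.d., where $d$, $f$ and the law of $\eta_i$ may depend on $n$. Suppose that there are numbers $m_n$ and $N_n\to\infty$ such that $m/m_n$, $N/N_n$ and their reciprocals are $O_P(1)$. Suppose that $q=q_n$ satisfies*
$$q^2=o(m_n),\qquad \tau_q^2=O_P\Big(\frac{m^3}{n^3N}\Big).\tag{3.3}$$
*Let $\rho_n$ be $\rho_{\rm NA}$ evaluated at $(m_n,N_n)$. Choose $J,K$ by (3.2) for $\rho_n$, and replace $J$ by $\max(J,q)$. Then, uniformly under* (A$_1$)–(A$_2$),
$$\|\widehat h_n^*-h\|_2^2=O_P(\rho_n).$$
*For independent errors, the same holds with $\rho_{\rm I}$.*

**Corollary 3.2** *Condition (3.3) holds for a suitable $q$ in each of the following cases. Here $\lambda\le\nu$ is fixed.*

(I) *The coordinates of $f$ are polynomials of degree less than $\nu$, and $\eta_i$ has any law for which $m_n$ and $N_n\to\infty$ exist.*

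(II) *The dimension and the law of $\eta_i$ are fixed, with mean zero and positive definite covariance, and the coordinates of $f$ lie in $\Lambda^\lambda(L)$ with $\lambda>1$. Here $m_n=N_n=n$.*

(III) *The $\eta_i$ are centred normal with covariance at least $I/L$, the coordinates of $f$ lie in $\Lambda^\lambda(L)$, $(n-d)/\sqrt n\to\infty$ and $n^3d=o((n-d)^{\lambda+2})$. Here $m_n=n-d$ and $N_n=(n-d)^2/n$.*

**Remark 3.1** Each term of (3.1) can dominate. For $d=0$, the rate $\rho_{\rm I}$ is that of [6], and $\rho_{\rm NA}$ is that of [5]. So the Hall–Carroll rate, which can be improved for independent errors, is optimal for NA errors. If the covariates are the indicators of $n-m-1$ single observations, the problem is a regression at $m+1$ random grid points. Then $N\asymp m$, and the first two terms give the rate of [7].

The threshold $n-d\gg\sqrt n$ has the same order as the algebraic threshold in [17], but it is not necessary for all covariate laws. If the covariates are the level indicators of a factor, each $M_{ii}$ is zero or at least $1/2$. Then $N\ge m/2$, and $m\to\infty$ suffices.

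**Remark 3.2** In [1] the mean and the variance function have the same rate. With many covariates they separate. For Gaussian covariates and $1\ll n-d\le\sqrt n$, the centred function $g$ has a uniformly consistent estimator and $h$ has none. Our loss is the integrated squared error. We do not prove almost sure uniform rates of the kind stated in [1].

**Remark 3.3** By Sobolev embedding, Corollary 3.2(II) covers the assumptions on $f$ and $\eta$ in the theorems of [1]. In (III), $\lambda>2$ suffices if $d/n$ is bounded away from 1, and $\lambda\ge6$ suffices throughout the range $n-d\gg\sqrt n$. We do not claim that (3.3) is the weakest possible condition. Some condition is needed: if $\eta=0$, smooth trends of small amplitude can span any $d$-dimensional subspace of $\mathbb R^n$.

## 4 Proofs of Theorems

The constants $c,C$ may change from line to line. Under the design $\Xi$, let row $\pi(a)$ of $\eta$ be row $a$ of $\Xi$, where $\pi$ is a uniform permutation. Then $M_{\pi(a)\pi(b)}=\Omega_{ab}$ for a nonrandom projection $\Omega$. With $\ell_a=\Omega_{aa}\in[0,1]$,
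$$\Omega\mathbf 1=0,\qquad \sum_b\Omega_{ab}^2=\ell_a,\qquad \sum_a\ell_a=|\Omega|^2=m,\qquad \sum_a\ell_a^2=N.\tag{4.1}$$

**Lemma 4.1** (see [2, 20]) (I) *Nondecreasing functions of disjoint subfamilies of an NA family are NA, and so are nonincreasing ones. A union of independent NA families is NA.*

(II) *Independent variables with log-concave densities are NA conditionally on their sum, for almost every value of the sum.*

(III) *If $\xi_i$ are NA, $\xi_i^*$ are independent with the same marginals, and $\varphi$ is convex, then $E\varphi(\sum\xi_i)\le E\varphi(\sum\xi_i^*)$ whenever the expectations exist.*

**Lemma 4.2** *There is $c_0>0$ such that the following hold for $J\le c_0n$.*

(I) *$\Pi_J$ is block diagonal, with blocks of rank $\nu$ and size at most $Cn/J$, and $|(\Pi_J)_{ij}|\le CJ/n\le1/4$. For $p\in V_J$, evaluated at $\{t_i\}$ or at $\{u_i\}$, we have $\|p\|_2\le C\|p\|$ and $\sup|p|\le C\sqrt J\|p\|$. Every $\phi\in\Lambda^s(L)$ with $s\le\nu$ is within uniform distance $CJ^{-s}$ of $V_J$, and $\|P\phi\|_\infty\le CJ^{-s}$.*

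(II) *For $w\in\mathbb R^n$, put $\widetilde w=(P\circ P)^{-1}w$, $Q_w=PD_{\widetilde w}P$ and $B_w=Q_w-D_w$. Then $|\widetilde w|\le\frac83|w|$, and $B_w$ is symmetric with zero diagonal. With $b_i=\sum_j|(B_w)_{ij}|$,*
$$|B_w|^2\le CJ\|w\|^2,\qquad \|b\|\le C\|w\|,\qquad \|B_w\|_{\rm op}\le C\|w\|_\infty.\tag{4.2}$$

**Proof** By Markov's inequality for polynomials, $|p|$ is at least half of its supremum over a cell $\mathcal I$ on a subinterval of length $c/J$. For small $c_0$, that subinterval contains at least $cn/J$ design points. Hence
$$\sup_{\mathcal I}p^2\le\frac{CJ}n\sum_{t_i\in\mathcal I}p(t_i)^2,$$
and likewise for $\{u_i\}$. This gives the rank, the bounds on $p$, and $(\Pi_J)_{ii}\le CJ/n$. The other entries are bounded by the Cauchy–Schwarz inequality. So $\Pi_J$ has bounded absolute row sums, and Taylor's formula completes (I).

In row $i$ of $P\circ P$, the diagonal entry exceeds the sum of the others by $P_{ii}(2P_{ii}-1)\ge3/8$. So the inverse has norm at most $8/3$ for both the Euclidean and the maximum norm. The diagonal of $Q_w$ is $(P\circ P)\widetilde w=w$. Entries of $B_w$ that join different cells vanish. For $i\ne j$ in the same cell,
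$$|(B_w)_{ij}|\le\frac{CJ}n\big(|\widetilde w_i|+|\widetilde w_j|+\text{the average of }|\widetilde w_k|\text{ over the cell}\big).$$
Summation gives the first two bounds in (4.2). The third follows from $\|Q_w\|_{\rm op}\le\|\widetilde w\|_\infty$. $\square$

**Lemma 4.3** *Assume* (A$_1$)–(A$_2$). *Put $z=g+\varepsilon$ and $\mu=(P\circ P)^{-1}E(Pz)^2$. Then, for every $w$,*
$$E\big(n^{-1}z^{\mathrm T}Q_wz-\langle w,\mu\rangle\big)^2\le\frac{C\|w\|^2}n,\qquad \|\mu-h\|^2\le C\Big(J^{-4\alpha}+\frac{J^2}{n^2}\Big).\tag{4.3}$$
*For independent errors, the term $J^2/n^2$ may be omitted.*

**Proof** Write $\operatorname{Cov}(\varepsilon)=D_h+\Gamma$, where $\Gamma$ has zero diagonal and nonpositive entries. Given $x$, let $x'=(|x_i|)$. Since $D_h+\Gamma$ is positive semidefinite,
$$|x^{\mathrm T}\Gamma x|\le-x'^{\mathrm T}\Gamma x'\le L|x|^2.$$
Thus
$$\|\Gamma\|_{\rm op}\le L,\qquad \operatorname{Var}(x^{\mathrm T}\varepsilon)\le2L|x|^2.\tag{4.4}$$

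With $\Pi=\Pi_J$, we have
$$(P\circ P)(\mu-h)=(Pg)^2+\big(-2(\Pi\Gamma)_{ii}+(\Pi\Gamma\Pi)_{ii}\big)_i.$$
Here $\|(Pg)^2\|\le CJ^{-2\alpha}$ and $|(\Pi\Gamma\Pi)_{ii}|\le L\Pi_{ii}\le CJ/n$. Let $\Pi_{\mathcal I},\Gamma_{\mathcal I}$ be the principal submatrices for a cell $\mathcal I$. Using $\Pi=\Pi^2$ and the Cauchy–Schwarz inequality,
$$\sum_{t_i\in\mathcal I}(\Pi\Gamma)_{ii}^2\le\max_i\Pi_{ii}\cdot|\Pi_{\mathcal I}\Gamma_{\mathcal I}|^2\le\frac{CJ}n\,\nu L^2.$$
Summing over the $J$ cells proves the second bound in (4.3). For independent errors, $\Gamma=0$.

Next let $A$ be symmetric and block diagonal, with blocks of rank at most $2\nu$. We claim that
$$\operatorname{Var}(\varepsilon^{\mathrm T}A\varepsilon)\le C|A|^2.\tag{4.5}$$
By the spectral theorem, it suffices to treat $\sum_k\lambda_k(x_k^{\mathrm T}\varepsilon)^2$, where $\lambda_k\ge0$, $|x_k|\le1$, and the $x_k$ have disjoint supports. The identity
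$$(x^{\mathrm T}\varepsilon)^2=2((x^+)^{\mathrm T}\varepsilon)^2+2((x^-)^{\mathrm T}\varepsilon)^2-((x^++x^-)^{\mathrm T}\varepsilon)^2$$
allows us to assume $x_k\ge0$. By Lemma 4.1, the variables $S_k=x_k^{\mathrm T}\varepsilon$ are then NA with $ES_k^4\le C$. As in [1], split $S_k^2=(S_k^+)^2+(S_k^-)^2$. Each of these two families is NA, so each weighted sum has variance at most $C\sum\lambda_k^2$. This proves (4.5).

Apply (4.5) to $D_{\widetilde w}$, with blocks of size one, and to $Q_w-D_{\widetilde w}=-\Pi D_{\widetilde w}-PD_{\widetilde w}\Pi$. Apply (4.4) to $Q_wg$, for which $|Q_wg|\le C|w|$. We obtain $\operatorname{Var}(z^{\mathrm T}Q_wz)\le C|w|^2$. Finally, $Ez^{\mathrm T}Q_wz=\widetilde w^{\mathrm T}E(Pz)^2=w^{\mathrm T}\mu$. $\square$

**Lemma 4.4** *Let $x\in\mathbb R^k$ be a unit vector with positive entries. Let $Z\sim\mathcal N(0,I-\frac12xx^{\mathrm T})$, and let $\theta$ be an independent symmetric sign. Then $Z+a\theta x$ is NA for $0\le a\le1/2$.*

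**Proof** The density of this vector at $y$ is proportional to $e^{-|y|^2/2}p(x^{\mathrm T}y)$, where $p(s)=e^{-s^2/2}\cosh(2as)$. The function $p$ is even, bounded and integrable, and $(\log p)''\le-1+4a^2\le0$.

Let $\xi_1,\dots,\xi_k$ be standard normal and let $\xi_0$ have density proportional to $p$, all independent. Given $\xi_0+\sum x_i\xi_i=s$, the vector $(\xi_1,\dots,\xi_k)$ has density proportional to $e^{-|y|^2/2}p(s-x^{\mathrm T}y)$. By Lemma 4.1, it is NA for almost every $s$. These laws are continuous in $s$ in total variation, so the law for $s=0$ is also NA. $\square$

Call a vector *centred* if its entries sum to zero. Call a matrix *centred* if its diagonal, its row sums and its column sums all vanish. The symbol $\sum^{\ne}$ denotes summation over pairwise distinct indices. The next two lemmas use a Hoeffding-type decomposition of permutation statistics; compare [21] for the case of two indices.

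**Lemma 4.5** *Let $k\le4$, and let $H(i_1,\dots,i_k)$ be a scalar multiple of a tensor product of centred vectors and centred matrices. Then, for every array $A$,*
$$E\Big(\sum\nolimits^{\ne}A(a_1,\dots,a_k)\,H(\pi(a_1),\dots,\pi(a_k))\Big)^2\le C|A|^2\|H\|^2.$$

**Proof** Expand the square, and group the pairs of tuples $(\mathbf a,\mathbf a')$ by their pattern of coincidences. There are boundedly many patterns. Fix one with $k+l$ different indices. Each tuple has at most $n^l$ partners, so
$$\sum|A(\mathbf a)A(\mathbf a')|\le n^l|A|^2.$$

For these pairs, $EH(\pi\mathbf a)H(\pi\mathbf a')$ is a sum of products $H\cdot H$ over $k+l$ distinct values, divided by $n(n-1)\cdots(n-k-l+1)$. By inclusion–exclusion, that sum is a bounded linear combination of unrestricted sums in which further variables are identified.

An unrestricted sum vanishes if some variable fills both positions of one matrix factor. It also vanishes if some variable occurs only once in the whole product. Otherwise every variable occurs in at least two different factors. In that case, sum out the variables one at a time, using
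$$\sum_i\prod_{j=1}^p|\phi_j(i)|\le\prod_{j=1}^p\Big(\sum_i\phi_j(i)^2\Big)^{1/2},\qquad p\ge2.$$
This bounds the sum by the product of the Euclidean norms of all factors, which is $|H|^2$. The pattern therefore contributes at most $Cn^l|A|^2n^{-k-l}|H|^2=C|A|^2\|H\|^2$. $\square$

**Lemma 4.6** *Let $m\ge1$.*

(I) *For centred vectors $x,x'$,*
$$E\big(m^{-1}x^{\mathrm T}Mx'-\langle x,x'\rangle\big)^2\le\frac Cm\big(\|xx'\|^2+\|x\|^2\|x'\|^2\big).$$

(II) *For $w\in\mathbb R^n$, define three quadratic forms in $z$ by*
$$\begin{aligned}
\Delta_1(w,z)&=N^{-1}(w^\circ)^{\mathrm T}(Mz)^2-\langle w^\circ,(z^\circ)^2\rangle,\\
\Delta_2(w,z)&=\bar w\,\big(m^{-1}|Mz|^2-\|z^\circ\|^2\big),\\
\Delta_3(w,z)&=nm^{-2}(Mz)^{\mathrm T}B_wMz-n^{-1}(z^\circ)^{\mathrm T}B_wz^\circ.
\end{aligned}$$
*If $z$ is any random vector that is independent of $\pi$ and satisfies $\max_iEz_i^4\le\kappa$, then*
$$\sum_{j=1}^3E\Delta_j(w,z)^2\le C\kappa\|w\|^2\Big(\frac1N+\frac J{m^2}\Big).\tag{4.6}$$

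**Proof** For (I), write
$$x^{\mathrm T}Mx'-m\langle x,x'\rangle=\sum_a\ell_a(xx')^\circ_{\pi(a)}+\sum\nolimits^{\ne}\Omega_{ab}x_{\pi(a)}x'_{\pi(b)},$$
and apply Lemma 4.5 and (4.1).

For (II), we may replace $z$ by $z^\circ$ and $\kappa$ by $16\kappa$. Put $r=Mz$. We apply Lemma 4.5 conditionally on $z$, and then use $E|z_iz_jz_kz_l|\le\kappa$. The bound for $\Delta_2$ follows from (I), since $N\le m$.

*The form $\Delta_1$.* We may assume that $w$ is centred. Expanding $r_{\pi(a)}=\sum_b\Omega_{ab}z_{\pi(b)}$ gives
$$\begin{aligned}
w^{\mathrm T}r^2={}&\sum_a\ell_a^2(wz^2)_{\pi(a)}+2\sum\nolimits^{\ne}\ell_a\Omega_{ab}(wz)_{\pi(a)}z_{\pi(b)}\\
&+\sum\nolimits^{\ne}\Omega_{ab}^2w_{\pi(a)}z^2_{\pi(b)}+\sum\nolimits^{\ne}\Omega_{ab}\Omega_{ac}w_{\pi(a)}z_{\pi(b)}z_{\pi(c)}.
\end{aligned}$$
Split each of $wz^2$, $wz$ and $z^2$ into its mean and its centred part. The mean of $wz^2$ contributes $N\langle w,z^2\rangle$. Lemma 4.5 applies to the six remaining sums, whose coefficient arrays are
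$$\ell_a^2,\qquad \ell_a\Omega_{ab},\qquad (\Omega\ell)_b-\ell_b^2,\qquad \Omega_{ab}^2,\qquad \ell_a-\ell_a^2,\qquad \Omega_{ab}\Omega_{ac}.$$
By (4.1), each has squared norm at most $4N$. Hence
$$E\Delta_1^2\le\frac CN\,E\big(\|wz^2\|^2+\|wz\|^2\|z\|^2+\|w\|^2\|z^2\|^2\big)\le\frac{C\kappa\|w\|^2}N.$$

*The form $\Delta_3$.* With $B=B_w$,
$$r^{\mathrm T}Br=\sum_{a\ne b}\sum_{c,e}\Omega_{ac}\Omega_{be}\,B_{\pi(a)\pi(b)}\,z_{\pi(c)}z_{\pi(e)}.$$
Split this into ten sums over distinct indices, according to the coincidences among $a,b,c,e$. In each sum, the pair $(a,b)$ carries a matrix $G_{ij}=B_{ij}z_i^pz_j^{p'}$. Any other index carries $z$ or $z^2$, and the total degree in $z$ is two.

Split a separate factor $z^2$ into its mean and its centred part. By orthogonal projection in the space of off-diagonal arrays, write
$$G_{ij}=G^\circ_{ij}+\xi_i+\zeta_j+\bar G\qquad(i\ne j),$$
where $G^\circ,\xi,\zeta$ are centred and $|G^\circ|\le|G|$. The row and column sums are
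$$G\mathbf 1=(n-1)(\xi+\bar G\mathbf 1)-\zeta,\qquad G^{\mathrm T}\mathbf 1=(n-1)(\zeta+\bar G\mathbf 1)-\xi.$$
Therefore
$$\|\xi\|+\|\zeta\|+|\bar G|\le Cn^{-1}\big(\|G\mathbf 1\|+\|G^{\mathrm T}\mathbf 1\|\big).$$

We obtain boundedly many terms of the form in Lemma 4.5. In each, the coefficient array $A$ is $\Omega_{ac}\Omega_{be}$, summed over those indices that no longer carry a factor. By (4.2),
$$E\|H\|^2\le\begin{cases}C\kappa J\|w\|^2/n^2&\text{if the term contains }G^\circ,\\ C\kappa\|w\|^2/n^2&\text{otherwise.}\end{cases}\tag{4.7}$$

Suppose that the term contains $G^\circ$. Then either no index is summed out, or
$$A(a,b)=\sum_{c\ne a,b}\Omega_{ac}\Omega_{bc}=\Omega_{ab}(1-\ell_a-\ell_b).$$
In both cases $|A|\le m$.

For the other terms, remove the distinctness constraints on the summed indices by inclusion–exclusion. Then $A$ is a bounded linear combination of arrays obtained from $\Omega_{ac}\Omega_{be}$ by identifying some indices and summing some of the resulting variables freely. There are three possibilities.

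- Some summed variable occurs only once. Then the array vanishes, because $\Omega\mathbf 1=0$.
- Every summed variable occurs in both factors. Then the norm is at most $|\Omega|^2=m$, by the Cauchy–Schwarz inequality.
- Neither of these holds. Then one factor separates as $\operatorname{tr}\Omega=m$, and the norm is at most $m^{3/2}$ unless the other factor is also a trace.

A product of two traces requires that all variables be summed and that the final identification be exactly $c=a$, $e=b$. An index that carries a separate centred factor $z$ is never summed out. So two traces occur only in the term with $c=a$, $e=b$ and the constant $\bar G$. This term equals
$$T=\frac{m^2-N}{n(n-1)}\,z^{\mathrm T}Bz.$$
All other terms without $G^\circ$ have $|A|\le Cm^{3/2}$. Lemma 4.5 and (4.7) give
$$E(r^{\mathrm T}Br-T)^2\le C\kappa\|w\|^2n^{-2}(Jm^2+m^3).$$
Moreover, $nm^{-2}T=(1+O(1/m))\,n^{-1}z^{\mathrm T}Bz$, and $E(n^{-1}z^{\mathrm T}Bz)^2\le C\kappa\|w\|^2$ by (4.2). Hence $E\Delta_3^2\le C\kappa\|w\|^2(J/m^2+1/m)$, which completes the proof. $\square$

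**Lemma 4.7** *Let $f$ be constant and let $\eta$ have any law. Let $\phi_\omega=\phi_0+\sum_{k=1}^K\omega_k\chi_k$, $\omega\in\{0,1\}^K$, be values of the function to be estimated, where the $\chi_k$ have disjoint supports. For each $\omega$, choose a prior on admissible pairs of a mean function and an error law, all with target $\phi_\omega$. Let $z_\omega=g+\varepsilon$ be the resulting random vector. Suppose that*
$$E\,\mathrm{TV}\big(\mathcal L(Mz_\omega\mid\eta),\mathcal L(Mz_{\omega'}\mid\eta)\big)\le\tfrac12$$
*whenever $\omega$ and $\omega'$ differ in one coordinate. Then the minimax risk is at least $c\sum_k\|\chi_k\|_2^2$.*

**Proof** Give $\beta$, and a constant added to $g$, independent centred normal priors with variance $s^2$ in each coordinate. This changes neither $h$ nor the centred function $g$. Given $\eta$, we have $Y=sW+z_\omega$, where $W$ is independent of $z_\omega$ and is a nondegenerate normal vector in the range of $I-M$.

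By dominated convergence, the total variation distance between $sW+z_\omega$ and $sW+Mz_\omega$ tends to zero as $s\to\infty$. For large $s$, neighbouring laws of $(X,Y)$ are thus at distance at most $3/4$. Assouad's lemma (see [22, Theorem 2.12]) gives the claim. $\square$

**Proof of Theorem 3.1** *Upper bound.* If $\rho>1$, use the estimator $0$. Let $\rho\le1$ and $z=g+\varepsilon$. Adding a constant to $g$ does not change $r$, so we may assume $\max_iEz_i^4\le C$. From (2.2) and $Q_w\mathbf 1=0$,
$$\langle w,v\rangle=n^{-1}z^{\mathrm T}Q_wz+\sum_{j=1}^3\Delta_j(w,z).\tag{4.8}$$

Let $w_1,\dots,w_{\nu K}$ be a basis of $V_K$, evaluated at $\{u_i\}$, that is orthonormal for $\langle\cdot,\cdot\rangle$. Then $\widehat h_n=\sum_k\langle w_k,v\rangle w_k$. By Lemma 4.2(I),
$$\|\widehat h_n-h\|_2^2\le C\Big(\sum_k\langle w_k,v-\mu\rangle^2+\|\mu-h\|^2+K^{-2\gamma}\Big).$$
Together with (4.3), (4.6) and (4.8), this gives
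$$E\|\widehat h_n-h\|_2^2\le C\Big(\frac KN+\frac{KJ}{m^2}+\frac{J^2}{n^2}+J^{-4\alpha}+K^{-2\gamma}\Big).\tag{4.9}$$
The term $J^2/n^2$ is absent for independent errors.

Since $\rho\ge\max(n^{-4\alpha},n^{-2\gamma})$, the choice (3.2) gives $J\asymp\rho^{-1/(4\alpha)}$ and $K\asymp\rho^{-1/(2\gamma)}$. So the last two terms of (4.9) are $O(\rho)$. By (3.1),
$$\rho^{1+\frac1{2\gamma}}\ge N^{-1},\qquad \rho^{1+\frac1{2\gamma}+\frac1{4\alpha}}\ge m^{-2},\qquad \rho_{\rm NA}^{1+\frac1{2\alpha}}\ge n^{-2}.$$
Hence the remaining terms are also $O(\rho)$. This proves (I).

*Lower bound.* We treat the three terms separately. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. Fix a nonnegative $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(x-j)^2=1$. Below, $J$ and $K$ are positive integers and $c_1$ is a sufficiently small constant.

Let $U$ be the $n\times m$ matrix obtained by permuting, according to $\pi$, the rows of a fixed orthonormal basis of the range of $\Omega$. Then $M=UU^{\mathrm T}$. For covariance matrices $\Sigma,\Sigma'\ge I$, the symmetrized Kullback–Leibler divergence of the centred normal laws is $\frac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}$. Pinsker's inequality therefore gives
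$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le\tfrac12|\Sigma-\Sigma'|.\tag{4.10}$$

*Step 1. The term in $N$.* Let $K=\max(1,\lceil N^{1/(2\gamma+1)}\rceil)$ and
$$\chi_k(u)=c_1K^{-\gamma}\,(Ku-k+1-s_k)\,\varphi(Ku-k+1),\qquad 1\le k\le K,\tag{4.11}$$
where $s_k\in[0,1]$ is chosen so that $\sum_i\chi_k(u_i)=0$. Take $g=0$, independent normal errors, and $h_\omega=2+\sum_k\omega_k\chi_k$. For small $c_1$, these functions satisfy (A$_1$) and $h_\omega\ge1$.

Neighbouring covariance matrices of $U^{\mathrm T}z_\omega$ differ by $U^{\mathrm T}D_{\chi_k}U$. Since $\chi_k$ is centred,
$$E|U^{\mathrm T}D_{\chi_k}U|^2=E\chi_k^{\mathrm T}(M\circ M)\chi_k=\Big(\frac Nn-\frac{m-N}{n(n-1)}\Big)|\chi_k|^2\le Cc_1^2NK^{-2\gamma-1}\le Cc_1^2.$$
By (4.10) and Lemma 4.7,
$$R_{\rm NA}\ge R_{\rm I}\ge cK^{-2\gamma}\ge c\min\big(1,N^{-2\gamma/(2\gamma+1)}\big).$$

*Step 2. The term in $n$.* Put $\delta=c_1J^{-\alpha}$ and $\psi_j(t)=\delta\psi(Jt-j)$. With independent symmetric signs $\theta_j$, the function $g_\theta=\sum_j\theta_j\psi_j$ lies in $\Lambda^\alpha(L)$. Its variance at every point is $\delta^2$.

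We shall construct a centred normal vector $\varepsilon$ with unit variances, independent of $\theta$, such that both $\varepsilon$ and $\varepsilon+g_\theta$ have the required dependence structure. The coordinates of both vectors have kurtosis at most 3. Consider the two hypotheses

- mean $g_\theta$, error vector $\varepsilon$, and $h\equiv1$;
- mean $0$, error vector $\varepsilon+g_\theta$, and $h\equiv1+\delta^2$.

They give the same law of the data, so the minimax risk is at least $\delta^4/4$.

For independent errors, take $J=\lceil2Ln\rceil$ and $\varepsilon\sim\mathcal N(0,I)$. Each $\psi_j$ is nonzero at no more than one design point, so $\varepsilon+g_\theta$ has independent coordinates. Thus $R_{\rm I}\ge cn^{-4\alpha}$. This use of random spikes follows [6].

For NA errors, take $J=\lceil n^{1/(2\alpha+1)}\rceil$. Then $|\psi_j|^2\le C\delta^2n/J\le1/8$. Let $\mathcal S_j=\{i:\psi_j(t_i)>0\}$. For each nonempty $\mathcal S_j$, let $Z_j$ be the normal vector of Lemma 4.4 on $\mathcal S_j$, with $x=\psi_j/|\psi_j|$, extended by zero. Take the $Z_j$ independent, and put
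$$\varepsilon=Z+2^{-1/2}\sum_jZ_j.$$
Here $Z$ is a further independent vector with independent centred normal coordinates. Each $i$ lies in at most two sets $\mathcal S_j$, so the variances of $Z$ can be chosen to make $E\varepsilon_i^2=1$.

By Lemma 4.4 with $a=0$ and with $a=\sqrt2\,|\psi_j|\le1/2$, both $2^{-1/2}Z_j$ and $2^{-1/2}Z_j+\theta_j\psi_j$ are NA. Sums of independent NA vectors are NA by Lemma 4.1(I). So $\varepsilon$ and $\varepsilon+g_\theta$ are NA, and $R_{\rm NA}\ge cn^{-4\alpha/(2\alpha+1)}$.

*Step 3. The term in $m$.* By Step 1 we may assume $m\ge1$. If $\alpha\ge\gamma/(4\gamma+2)$, the middle term of (3.1) is at most the first, and nothing remains to be proved. So let $\alpha<\gamma/(4\gamma+2)$ and $u_i=t_i$. Put
$$J=\big\lceil m^{2\gamma/(4\alpha\gamma+2\alpha+\gamma)}\big\rceil,\qquad K=\lfloor J^{2\alpha/\gamma}\rfloor,\qquad \delta=c_1J^{-\alpha}.$$
We must show that $R_{\rm I}\ge cJ^{-4\alpha}$. If $J>n$, Step 2 gives this. We may thus assume
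$$m\le J\le n,\qquad 1\le K\le J,\qquad KJ^{1+4\alpha}\ge m^2/2.$$

Let $a_k(t)=\delta\varphi(Kt-k+1)$ and $\psi_{kj}(t)=a_k(t)\psi(Jt-j)$, so that $\sum_j\psi_{kj}^2=a_k^2$. At most $4J$ of the $\psi_{kj}$ are nonzero. Fix an integer $p\ge1/(2\alpha)$. As in [6–7], we use i.i.d. bounded coefficients $\theta_{kj}$ whose first $2p-1$ moments are those of $\mathcal N(0,1)$. The $p$-point Gauss–Hermite law has this property. Take independent normal errors and
$$h_\omega=1+\sum_k\omega_ka_k^2,\qquad g=\sum_k(1-\omega_k)\sum_j\theta_{kj}\psi_{kj}.$$
For small $c_1$, condition (A$_1$) holds, because $K\le J$ and $\delta^2\le c_1^2K^{-\gamma}$.

Suppose for the moment that the $\theta_{kj}$ are standard normal. Then $z_\omega$ is normal with covariance at least $I$. Changing $\omega_k$ changes this covariance by the off-diagonal part $A_k$ of $\sum_j\psi_{kj}\psi_{kj}^{\mathrm T}$. The matrix $A_k$ has at most $Cn^2/(KJ)$ nonzero entries, each at most $\delta^2$. The columns of $U$ are randomly permuted centred unit vectors. Lemma 4.5, applied with $\pi^{-1}$ to each of the $m^2$ entries of $U^{\mathrm T}A_kU$, yields
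$$E|U^{\mathrm T}A_kU|^2\le\frac{Cm^2}{n^2}|A_k|^2\le\frac{Cm^2\delta^4}{KJ}\le Cc_1^4.\tag{4.12}$$

We now replace the normal coefficients by the bounded ones, one at a time. The vector $U^{\mathrm T}z_\omega$ contains an independent $\mathcal N(0,I_m)$ summand. Expand its density in the direction $U^{\mathrm T}\psi_{kj}$ by Taylor's formula in $L^1$, with a remainder of order $2p$. The polynomial terms cancel because the moments agree. So one replacement changes the law by at most $C|M\psi_{kj}|^{2p}$ in total variation.

To bound this quantity, note that $\psi_{kj}/\delta$ is a convex combination of indicator vectors of sets of size $s\le Cn/J$. For such a set $\mathcal S$, the number $|M\mathbf 1_{\mathcal S}|$ is the norm of a sum of $s$ columns of $\Omega$ drawn without replacement. Its $2p$-th moment does not decrease if the columns are drawn with replacement. This is Hoeffding's comparison [23]: draw $s$ indices with replacement and complete them at random to a set of size $s$. Given that set, each of its elements has expected multiplicity one, and Jensen's inequality applies.

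A random column $\xi$ of $\Omega$ satisfies $E\xi=0$, $|\xi|\le1$ and $E|\xi|^2=m/n$. For independent copies, Rosenthal's inequality in Hilbert space (see [24]) gives
$$E\Big|\sum_{i=1}^s\xi_i\Big|^{2p}\le C\big\{(sE|\xi|^2)^p+sE|\xi|^{2p}\big\}\le C,$$
since $sm/n\le Cm/J\le C$. Thus $E|M\psi_{kj}|^{2p}\le C\delta^{2p}$, and all replacements together cost at most $CJ\delta^{2p}\le Cc_1^{2p}$.

By (4.10) and (4.12), the expected distance between neighbouring laws is at most $C(c_1^2+c_1^{2p})\le1/2$. Lemma 4.7 gives $R_{\rm I}\ge c\delta^4\ge cJ^{-4\alpha}$. This completes (II). $\square$

**Proof of Corollary 3.1** Part (I) follows from Theorem 3.1 and (2.1).

For (II), if $d\ge n-1$, then $m=0$ almost surely, and Step 1 above gives a constant lower bound. Otherwise $m=n-d-1\asymp n-d$, and the range of $M$ is a uniformly distributed subspace of $\mathbf 1^\perp$. The second moment of the beta distribution gives
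$$EN=n\Big(1-\frac1n\Big)^2\frac{m(m+2)}{(n-1)(n+1)}\le\frac{3m^2}n.\tag{4.13}$$
Step 1 holds unconditionally with $EN$ in place of $N$, and Step 2 does not involve the design. This proves the lower bound.

For the upper bound, use $N\ge m^2/n$. The number $\rho'=(n/m^2)^{2\gamma/(2\gamma+1)}+n^{-4\alpha}$ satisfies
$$(\rho')^{1+\frac1{2\gamma}}(\rho')^{\frac1{4\alpha}}\ge\frac n{m^2}\cdot\frac1n=m^{-2}.$$
So the middle term of (3.1) is at most $\rho'$. $\square$

**Proof of Theorem 3.2** Let $m\ge1$. Take an orthonormal basis of $V_J$, evaluated at $\{t_i\}$, that consists of $\mathbf 1$ and centred vectors $\phi_j$. The coefficient of $\mathbf 1$ in $\widehat g_n$ is zero, and that of $\phi_j$ is $m^{-1}\phi_j^{\mathrm T}M(g+\varepsilon)$. By Lemma 4.6(I) and (4.4), the latter estimates $\langle\phi_j,g\rangle$ with mean squared error at most $C/m$. By Lemma 4.2(I), the risk is at most $C(J/m+J^{-2\alpha})$. For $m=0$, use the estimator $0$.

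For the lower bound, take independent standard normal errors and $K=\max(1,\lceil m^{1/(2\alpha+1)}\rceil)$. Let $g_\omega=\sum_k\omega_k\chi_k$, where $\chi_k$ is given by (4.11) with $\alpha$ and $\{t_i\}$ in place of $\gamma$ and $\{u_i\}$. Neighbouring laws of $Mz_\omega$ are at distance at most $|M\chi_k|/2$, and
$$E|M\chi_k|^2=\frac m{n-1}|\chi_k|^2\le Cc_1^2.$$
Lemma 4.7 gives the lower bound $cK^{-2\alpha}$. $\square$

**Proof of Theorem 3.3** All moment bounds below are conditional on the unordered rows of $\eta$. Since $q^2=o_P(m)$, replacing $J$ by $\max(J,q)$ leaves the right side of (4.9) of order $O_P(\rho_n)$.

Put $z=P_qg+\varepsilon$. Then $M^*Y=M^*z$ and $\max_iEz_i^4\le C$. Let $M'$ be the residual projection of the regression on $\eta$ and $V_q$. We pass from $M$ to $M'$, then to $M^*$, and finally change the normalizing constants.

*Step 1.* Let the columns $\phi_j$ of $\Phi$ be an orthonormal basis of the centred vectors in $V_q$. The rows of $\Phi$ have squared norm at most $Cq$. Since $\langle\phi_j,z\rangle=\langle\phi_j,\varepsilon\rangle$, Lemma 4.6(I) and (4.4) give
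$$E|m^{-1}\Phi^{\mathrm T}M\Phi-I|^2\le\frac{Cq^2}m,\qquad E|m^{-1}\Phi^{\mathrm T}Mz|^2\le\frac{Cq}m.$$
So, with probability tending to one, $\Phi^{\mathrm T}M\Phi\ge(m/2)I$ and
$$M'=M-M\Phi(\Phi^{\mathrm T}M\Phi)^{-1}\Phi^{\mathrm T}M.\tag{4.14}$$
On that event, $M'z=Mz'$, where $z'=z-\Phi\widehat\theta$ and $|\widehat\theta|^2=O_P(q/m)$. In particular, $\|\Phi\widehat\theta\|_\infty^2=O_P(q^2/m)=o_P(1)$.

Let $\Delta(x)$ be the vector of all $\Delta_j(w_k,x)$, with $j\le3$ and $k\le\nu K$. Let $\Delta(x,x')$ be the associated symmetric bilinear map, and put $\epsilon^2=K(1/N+J/m^2)=O_P(\rho_n)$. By (4.6) and polarization, $E|\Delta(x,x')|^2\le C\epsilon^2$ whenever $(x,x')$ is independent of $\pi$ and has bounded fourth moments.

Apply this to $z$ and to independent copies of $\Phi\xi/\sqrt q$, with $\xi$ standard normal. We obtain
$$\sum_jE|\Delta(z,\phi_j)|^2\le Cq\epsilon^2,\qquad \sum_{j,j'}E|\Delta(\phi_j,\phi_{j'})|^2\le Cq^2\epsilon^2.$$
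The Cauchy–Schwarz inequality now gives
$$|\Delta(z')|=O_P(\epsilon)\,(1+\sqrt q\,|\widehat\theta|)^2=O_P(\sqrt{\rho_n}).$$
Since $V_q\subset V_J$, we have $z'^{\mathrm T}Q_wz'=(g+\varepsilon)^{\mathrm T}Q_w(g+\varepsilon)$. By (4.8) and Lemma 4.3, the estimator formed from $(M'z,m,N)$ has squared error $O_P(\rho_n)$.

This estimator is a sum of three parts, one for each term of (2.2). Each part has norm $O_P(1)$. For the first two, this follows from the bound on $\Delta(z')$ and from $\|(z'^\circ)^2\|=O_P(1)$. For the third, it follows by subtraction.

*Step 2.* By (2.1) and (3.3), $\tau_q^2=O_P(m/n^2)$. If $\tau_q<1$, then $P_qX$ and $P_q\eta$ have the same kernel. Their ranges have equal dimension, and every unit vector in the range of $P_q\eta$ is within $\tau_q$ of the range of $P_qX$. Hence $M^*$ and $M'$ have the same rank, and $\|M^*-M'\|_{\rm op}\le\tau_q$. It follows that
$$|M^*z-M'z|=O_P(\tau_q\sqrt n),\qquad |M^*z|+|M'z|=O_P(\sqrt m),$$
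where we used $|M'z|\le|Mz|$ and $E|Mz|^2\le Cm$.

Let $w\in V_K$ with $\|w\|=1$, so that $\|w\|_\infty\le C\sqrt K$. By (2.1) and (4.2), each of the three parts of $\langle w,v\rangle$ is a quadratic form in $r$ of operator norm at most $C\sqrt K\,n/m^2$. Replacing $M'z$ by $M^*z$ therefore changes each part of the estimator, in norm, by
$$O_P\big(\sqrt K\,\tau_q(n/m)^{3/2}\big)=O_P(\sqrt{K/N})=O_P(\sqrt{\rho_n}).$$

*Step 3.* With probability tending to one, $m^*=m-\nu q+1$. Put $N'=\sum_i(M'_{ii})^2$. By (4.14),
$$0\le N-N'\le\frac4m\sum_{i,j}M_{ii}(M\phi_j)_i^2=O_P(qN/m),$$
because $E(M\phi_j)_{\pi(a)}^2\le C\ell_a$ by Lemma 4.5. Also,
$$|\sqrt{N^*}-\sqrt{N'}|\le|M^*-M'|\le\sqrt{2m}\,\tau_q=O_P(1).$$
So $m^*/m$ and $N^*/N$ are both $1+O_P(N^{-1/2})$. The three parts of the estimator have norm $O_P(1)$, and $1/N=O_P(\rho_n)$. Hence replacing $(m,N)$ by $(m^*,N^*)$ changes the estimator by $O_P(\sqrt{\rho_n})$. All bounds are uniform under (A$_1$)–(A$_2$). $\square$

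**Proof of Corollary 3.2** In case (I), take $q=1$. Then $P_qF=0$ and $\tau_q=0$. In the other cases, Lemma 4.2(I) gives $|P_qF|^2\le Cndq^{-2\lambda}$.

In case (II), $m\asymp N\asymp n$ by (2.1). Take $q\asymp n^{1/(2\lambda)}=o(\sqrt n)$. Since $E|\Pi_q\eta|^2=O(q)$, the matrix $n^{-1}\eta^{\mathrm T}P_q\eta$ converges in probability to $\operatorname{Var}(\eta_1)$. Thus $\tau_q^2=O_P(q^{-2\lambda})=O_P(1/n)$.

In case (III), $m=n-d-1$, and $N$ has the order $m^2/n$ in probability by (2.1) and (4.13). Let $q$ be the least power of two with $q^{2\lambda}\ge n^3d/m^2$. By assumption, $q^2=o(m)$. The matrix $\eta^{\mathrm T}P_q\eta$ is Wishart with $n-\nu q$ degrees of freedom. The formula for the mean of its inverse gives
$$E\tau_q^2\le E\operatorname{tr}\big\{F^{\mathrm T}P_qF(\eta^{\mathrm T}P_q\eta)^{-1}\big\}\le\frac{L|P_qF|^2}{m-\nu q}\le\frac{Cm}{n^2}.$$
This implies (3.3). $\square$
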